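\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\allowdisplaybreaks

\title{\bf Sharp Last-Iterate Rates for Learning in\\ Co-coercive Games without Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

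\begin{document}
\maketitle

\begin{abstract}
We determine what vanilla stochastic gradient descent learns in a co-coercive game that has no Nash equilibrium, when the noise variance may grow affinely with the squared norm of the actions. The target is the least residual $\pp$, the shortest vector in the closure of the range of the game gradient. When $\pp\neq0$, the actions drift to infinity and amplify their own noise. For stepsizes of order $t^{-b}$ with $1/2<b<1$, the gradient at the last iterate is guaranteed to converge to $\pp$ in mean square if and only if $b>2/3$, and almost surely if and only if $b>3/4$. When $\pp$ is attained, the worst-case mean-square error is $\Theta(t^{-(1-b)}+t^{-(3b-2)}\log t)$, and it is $\Theta(t^{-1/4})$ for the best horizon-dependent stepsizes. The minimax rate over all learning rules is $\Theta(t^{-1/2})$, and a decentralized rule achieves it. Our main estimate is new even when an equilibrium exists: it closes the logarithmic gap between the best known upper and lower bounds for the stochastic Krasnosel'skii--Mann iteration.
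\end{abstract}

\section{Introduction}

Gradient play is the simplest model of decentralized learning in a continuous game. Each player observes a noisy gradient of its own utility and takes a small step along it. This rule, vanilla stochastic gradient descent (SGD), converges in \emph{co-coercive games} that have a Nash equilibrium (NE). Chandak, Tamizholi and Bambos \cite{CTB} proved this for noise whose variance grows affinely with the squared norm of the actions, as happens when the coefficients of the utilities are random. With stepsizes of order $t^{-b}$, they obtained a last-iterate mean-square bound $O(t^{-1/3}\log t)$ at $b=2/3$. Tamizholi, Chandak and Singh \cite{TCS} then found the sharp rate $t^{-(1-b)}$ for every $b\in(1/2,1)$.

Both papers assume that an equilibrium exists. Existence is automatic under strong monotonicity, but it is fragile in the games that co-coercivity adds. In the aggregate game of \cite{CTB}, for instance, an NE exists only if all players have exactly the same marginal benefit. A player who sees only its own gradient cannot check such a condition in advance. We therefore ask: \emph{what do the players learn, and how fast, if there is no equilibrium?}

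Without noise, the limit is classical. The game gradient converges to a vector $\pp$ that we call the least residual, and the actions escape to infinity with velocity $\pp$. Under the noise model of \cite{CTB}, this escape has a cost. Larger steps carry the players farther out, where their feedback is worse. We compute this cost up to constant factors. For stepsizes of order $t^{-b}$ with $b\in(1/2,1)$, the comparison is as follows.

\begin{center}
\begin{tabular}{l|c|c}
 & An NE exists \cite{CTB,TCS} & No NE assumed (this paper)\\ \hline
Mean-square convergence & $b>1/2$ & $b>2/3$\\
Almost sure convergence & $b>1/2$ & $b>3/4$\\
Worst-case rate ($\pp$ attained) & $t^{-(1-b)}$ & $t^{-(1-b)}+t^{-(3b-2)}\log t$
\end{tabular}
\end{center}

Every entry in the last column is sharp, including the logarithm. The exponent $2/3$ preferred in \cite{CTB} is the largest at which mean-square convergence can fail, and the exponents near $1/2$ preferred in \cite{TCS} can make the error grow polynomially. We also prove that the best rate over all stepsize sequences is $t^{-1/4}$, and that the best rate over all learning rules is $t^{-1/2}$.

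\subsection{Related Work}

Last-iterate rates in co-coercive games were first obtained in \cite{Lin}, for noise that vanishes at equilibrium. Vanilla SGD in these games is a stochastic Krasnosel'skii--Mann (KM) iteration, and bounds under persistent noise appear in \cite{BC,CCP,CTB,TCS}. These bounds all require a fixed point. The closest work is \cite{TCS}. For bounded variance and $b\le1/2$, it proves an upper bound $O(t^{-b}\log^2t)$ and a lower bound $\Omega(t^{-b}\log t)$. Theorem~\ref{thm:general} below removes the extra logarithm. We borrow two devices from \cite{TCS}: comparison with a restarted noiseless trajectory, also used in \cite{CCP}, and a lower-bound instance made of rotations at several scales. Passing from suffix averages to the last iterate goes back to \cite{SZ}.

Modified algorithms are faster when a fixed point exists. An inertial method is near-optimal under bounded variance \cite{Yang}, and dual anchoring gives an expected (unsquared) residual $\widetilde O(t^{-1/3})$ under affine variance \cite{Lee}. Our minimax lower bound shows that no algorithm extends the latter guarantee to games without equilibria.

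The asymptotics of noiseless nonexpansive iterations without fixed points were developed in \cite{Pazy,BBR,BRS}. In that literature $-\pp$ is known as the infimal displacement vector. Fej\'er monotonicity of the drift-corrected iterates is studied in \cite{BDM}, and finite-time noiseless rates are given in \cite{PR}. Normalized iterates of randomized coordinate updates are analyzed in \cite{PPR}. There the noise is proportional to the residual and does not grow with the distance traveled. We know of no earlier last-iterate analysis that combines the absence of fixed points with noise that grows with the iterates.

\subsection{Outline and Notation}

Section~\ref{sec:games} defines the least residual and computes it in two examples. Section~\ref{sec:sgd} specifies the dynamics, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:outline} presents the lemmas behind them. Section~\ref{sec:conc} lists open questions. Complete proofs are in the appendices.

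Joint vectors are written in bold, and norms and inner products are Euclidean. We write $f\asymp g$ when $f/g$ lies between two positive constants that do not depend on time.

\section{Co-coercive Games without Equilibria}\label{sec:games}

There are $N$ players. Player $n$ picks $x_n\in\RR^d$ and has a continuously differentiable utility $u_n(\xx)$, where $\xx=(x_1,\dots,x_N)$. The game gradient is $\vv=(v_1,\dots,v_N)$ with $v_n=\nabla_{x_n}u_n$.

\begin{definition}
The game is $\lambda$-co-coercive, where $\lambda>0$, if for all $\xx,\xx'$,
\begin{equation}\label{eq:coco}
\langle\xx'-\xx,\vv(\xx')-\vv(\xx)\rangle\le-\lambda\|\vv(\xx')-\vv(\xx)\|^2.
\end{equation}
\end{definition}

Multiplying the utilities by $\lambda$ gives a $1$-co-coercive game, so \emph{we take $\lambda=1$ throughout}. Then $\vv$ is $1$-Lipschitz. Each $u_n$ is concave in $x_n$, so the NE are the zeros of $\vv$. The map $\xx\mapsto\xx+\vv(\xx)$ is nonexpansive, and hence the closure of the range of $\vv$ is convex \cite{Pazy}.

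\begin{definition}
The \emph{least residual} $\pp$ is the vector of minimum norm in the closure of the range of $\vv$.
\end{definition}

Since $\pp$ is the projection of the origin onto this convex set, every $\xx$ satisfies
\begin{equation}\label{eq:proj}
\langle\vv(\xx)-\pp,\pp\rangle\ge0,\qquad\text{and hence}\qquad\|\vv(\xx)-\pp\|^2\le\|\vv(\xx)\|^2-\|\pp\|^2.
\end{equation}
We measure the error of a profile by $\|\vv(\xx)-\pp\|^2$. If an NE exists, then $\pp=0$ and this is the criterion of \cite{Lin,CTB}.

The vector $\pp$ has an economic meaning. If each player $n$ is charged $\langle c_n,x_n\rangle$, the resulting game has an NE exactly when $\cc$ lies in the range of $\vv$. So $\pp$, when attained, is the smallest vector of unit prices that restores equilibrium. Our convergence theorem needs no further condition on the game. For rates, we assume attainment.

\begin{assumption}\label{as:attain}
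There is a profile $\zz$ with $\vv(\zz)=\pp$. We fix such a $\zz$ and a number $R\ge\|\zz\|$.
\end{assumption}

\subsection{Examples}

\subsubsection{Quadratic Games}
Let $\vv(\xx)=\boldsymbol\phi-Q\xx$, where $Q$ is symmetric with eigenvalues in $[0,1]$. This is the gradient of a co-coercive potential game. Its range is an affine subspace, so Assumption~\ref{as:attain} holds, and $\pp$ is the projection of $\boldsymbol\phi$ onto $\ker Q$. If the game is not strongly monotone, then $Q$ is singular, and for almost every $\boldsymbol\phi$ there is no NE.

\subsubsection{Aggregate Games}
Give the players in the aggregate game of \cite{CTB} individual marginal benefits:
\begin{equation}\label{eq:agg}
u_n(\xx)=\langle\phi_n,x_n\rangle-\frac\gamma2\Big\|\sum_{m=1}^Nx_m\Big\|^2,\qquad0<\gamma\le1/N.
\end{equation}
Let $\bar\phi$ be the average of the $\phi_n$. Then $p_n=\phi_n-\bar\phi$, and $\pp$ is attained whenever $\sum_mx_m=\bar\phi/\gamma$. An NE exists only when all $\phi_n$ coincide. In every case, $\vv(\xx_t)\to\pp$ means that the aggregate action converges to $\bar\phi/\gamma$.

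\section{Stochastic Gradient Dynamics and Noise Model}\label{sec:sgd}

In round $t$, the players use the profile $\xx_t$, and each observes its own block of $\hat\vv_t=\vv(\xx_t)+\MM_{t+1}$. Vanilla SGD is the recursion
\begin{equation}\label{eq:sgd}
\xx_{t+1}=\xx_t+\beta_t\big(\vv(\xx_t)+\MM_{t+1}\big),\qquad\xx_0=0.
\end{equation}
Let $\FF_t$ be the history up to and including the choice of $\xx_t$. We use the noise model of \cite{CTB}.

\begin{assumption}\label{as:noise}
For all $t$, $\EE[\MM_{t+1}\mid\FF_t]=0$ and $\EE[\|\MM_{t+1}\|^2\mid\FF_t]\le\sigma^2(1+\|\xx_t\|^2)$.
\end{assumption}

Starting at the origin loses no generality, because a translation only changes $\sigma$. The stepsizes are always deterministic and satisfy $0<\beta_t\le1$. We call them \emph{polynomial with exponent $b$} if $\beta_t=\beta(t+T_0)^{-b}$ for some $\beta>0$ and $T_0\ge1$.

For a horizon $T$ and $0\le s\le T$, put
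\[
\tau_s=\sum_{i<s}\beta_i,\qquad S_s=1+\tau_T-\tau_s,\qquad\nu_s=\beta_s^2\,\EE\|\MM_{s+1}\|^2,\qquad\Sigma_T=\sum_{s<T}\frac{\nu_s}{S_{s+1}}.
\]
Thus $\tau_s$ is the elapsed time and $S_s-1$ is the remaining time, both measured by the stepsizes. Note that $S_T=1$ and $S_{s+1}\le S_s\le2S_{s+1}$.

\section{Main Results}\label{sec:results}

We begin with the exponents for which learning succeeds in every co-coercive game.

\begin{theorem}\label{thm:threshold}
Consider \eqref{eq:sgd} with polynomial stepsizes of exponent $b\in(1/2,1)$. In every co-coercive game, under Assumption~\ref{as:noise}:
\begin{enumerate}[label=\alph*)]
\item If $b>2/3$, then $\EE\|\vv(\xx_t)-\pp\|^2\to0$.
\item If $b>3/4$, then $\vv(\xx_t)\to\pp$ almost surely.
\end{enumerate}
Both thresholds are sharp in one fixed two-player game of the form \eqref{eq:agg}. For every $\sigma>0$:
\begin{enumerate}[label=\alph*),start=3]
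\item Some noise satisfying Assumption~\ref{as:noise} gives $\EE\|\vv(\xx_t)-\pp\|^2=\Omega(t^{2-3b})$.
\item If $b\le3/4$, some noise satisfying Assumption~\ref{as:noise} gives $\limsup_t\|\vv(\xx_t)\|=\infty$ almost surely.
\end{enumerate}
\end{theorem}

The error in c) is a centered Gaussian, so for $b\le2/3$ convergence also fails in probability. The next theorem is our main estimate. It holds for arbitrary stepsizes, and $\|\pp\|$ does not appear in the bound.

\begin{theorem}\label{thm:general}
Suppose Assumption~\ref{as:attain} holds and the noise is any square-integrable martingale difference sequence. There is an absolute constant $C_1$ such that \eqref{eq:sgd} satisfies, for all $T\ge1$,
\[
\EE\|\vv(\xx_T)-\pp\|^2\le C_1\left(\frac{R^2}{1+\tau_T}+\sum_{s<T}\frac{\beta_s^2\,\EE\|\MM_{s+1}\|^2}{1+\tau_T-\tau_{s+1}}\right).
\]
In particular, if $\sup_t\EE\|\MM_{t+1}\|^2<\infty$ and the stepsizes are polynomial with $b\in(0,1)$, then the error is $O(T^{-(1-b)}+T^{-b}\log T)$.
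\end{theorem}

The proof applies to any operator satisfying \eqref{eq:coco}. By translation, it also applies to any initial point, with $R\ge\|\xx_0-\zz\|$. The stochastic KM iteration of \cite{TCS}, with nonexpansive map $f$ and stepsizes at most $1/2$, is the case $\vv=(f-\mathrm{Id})/2$ with doubled stepsizes. For $b\le1/2$, Theorem~\ref{thm:general} therefore improves the bound $O(T^{-b}\log^2T)$ of \cite[Theorem~2]{TCS} to $O(T^{-b}\log T)$. This matches \cite[Proposition~2]{TCS}. It also shows that, under bounded variance, replacing the existence of an NE by Assumption~\ref{as:attain} does not change the rate.

Under affine variance the rate does change. Fix $R,P,\sigma>0$. Let $\mathcal C(R,P,\sigma)$ consist of all co-coercive games, in any dimension, that satisfy Assumption~\ref{as:attain} and $\|\pp\|\le P$, paired with any noise satisfying Assumption~\ref{as:noise}. For given stepsizes, let $W_T$ be the supremum over this class of $\EE\|\vv(\xx_T)-\pp\|^2$ under \eqref{eq:sgd}.

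\begin{theorem}\label{thm:sharp}
Define
\[
\Psi_T=\frac{R^2}{S_0}+\sigma^2\sum_{s<T}\frac{\beta_s^2(1+P^2\tau_s^2)}{S_{s+1}}.
\]
\begin{enumerate}[label=\alph*)]
\item For all stepsizes, $W_T\ge\Psi_T/(4e^2)$. If $\sigma^2\sum_{s<T}\beta_s^2\le D$, then $W_T\le C_2\Psi_T$, where $C_2$ depends only on $R$ and $D$.
\item For polynomial stepsizes with $b\in(1/2,1)$ and $T\ge2$,
\[
W_T\asymp\begin{cases}T^{2-3b}\log T,&b\in(\tfrac12,\tfrac34],\\[2pt]T^{-(1-b)},&b\in(\tfrac34,1).\end{cases}
\]
\item The infimum of $W_T$ over all stepsizes in $(0,1]$ is of order $T^{-1/4}$. This order is achieved by $\beta_s=T^{-3/4}(1-s/T)$, $0\le s<T$.
\end{enumerate}
\end{theorem}

The best polynomial exponent is thus $b=3/4$, with rate $T^{-1/4}\log T$. The lower bound uses a two-player quadratic game that depends on $T$ and has dimension $O(\log T)$. For $b\le3/4$, the fixed game of Theorem~\ref{thm:threshold}c) already attains it up to the logarithm. The use of linear decay to remove a last-iterate logarithm is familiar from convex optimization \cite{ZG}.

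Finally, we allow any \emph{learning rule}. Such a rule chooses $\xx_t$ from the earlier feedback of all players and independent randomness, and it may know $T,R,P,\sigma$. Let $W_T^*$ be the infimum, over all rules, of the worst-case value of $\EE\|\vv(\xx_T)-\pp\|^2$ on $\mathcal C(R,P,\sigma)$.

\begin{theorem}\label{thm:minimax}
For all $R,P,\sigma>0$ and all sufficiently large $T$,
\[
\frac1{200}\,\frac{\sigma RP}{\sqrt T}\le W_T^*\le100\,\frac{\sigma RP}{\sqrt T}.
\]
The lower bound holds already for quadratic potential games with three players and scalar actions. The upper bound is achieved by a rule in which each player uses only its own feedback.
\end{theorem}

The optimal rule has two phases. In the first, each player runs vanilla SGD and estimates $p_n$ from its own displacement. In the second, it returns to the origin and runs SGD with this estimate subtracted and with a small regularization. The actions then stay bounded in mean square, and so does the noise.

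\section{Proof Outline}\label{sec:outline}

The lemmas in this section are proved in Appendix~\ref{app:lemmas}, and the theorems are deduced in Appendix~\ref{app:theorems}. The noise is only required to be a square-integrable martingale difference sequence, except in Lemma~\ref{lem:growth}.

For $k\ge0$, the \emph{noiseless trajectory from time $k$} is defined by $\yy_k=\xx_k$ and $\yy_{s+1}=\yy_s+\beta_s\vv(\yy_s)$. All of its points are $\FF_k$-measurable. Write
\[
\dd_s=\xx_s-\yy_s,\qquad\ww_s=\vv(\xx_s)-\vv(\yy_s),\qquad\av_s=\vv(\yy_{s+1})-\vv(\yy_s).
\]
The first lemma collects standard facts (cf.\ \cite{BRS,TCS}).

\begin{lemma}\label{lem:basic}
For $s\ge k$:
\begin{enumerate}[label=\alph*)]
\item $\EE[\|\dd_{s+1}\|^2\mid\FF_s]\le\|\dd_s\|^2-\beta_s\|\ww_s\|^2+\beta_s^2\,\EE[\|\MM_{s+1}\|^2\mid\FF_s]$.
\item $\|\vv(\yy_{s+1})\|^2\le\|\vv(\yy_s)\|^2-\|\av_s\|^2/\beta_s$.
\item If $\sum_s\beta_s=\infty$, then $\vv(\yy_s)\to\pp$.
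\end{enumerate}
\end{lemma}

The quantity that decreases in b) is $\|\vv\|^2-\|\pp\|^2$. It exceeds our error by $2\langle\vv-\pp,\pp\rangle$, and bounding this term by Cauchy--Schwarz would lose a square root. The next lemma shows that the term is much smaller near the far part of the ray $\zz+\tau\pp$, and that the iterates follow this ray.

\begin{lemma}\label{lem:ray}
Under Assumption~\ref{as:attain}, let $\gv_t=\vv(\xx_t)-\pp$ and $\rr_t=\xx_t-\zz-\tau_t\pp$. Then $\|\gv_t\|\le\|\rr_t\|$, and
\begin{align}
\|\vv(\xx_t)\|^2-\|\pp\|^2&\le\|\gv_t\|^2+\frac{2\|\gv_t\|\|\rr_t\|}{\tau_t}\qquad(t\ge1),\label{eq:cone}\\
\EE\|\rr_{t+1}\|^2&\le\EE\|\rr_t\|^2-\beta_t\EE\|\gv_t\|^2+\nu_t.\label{eq:fejer}
\end{align}
\end{lemma}

The size of the iterates, and hence of the noise, is controlled as follows.

\begin{lemma}\label{lem:growth}
Suppose Assumption~\ref{as:noise} holds, $\sigma^2\sum_{s<T}\beta_s^2\le D$, and $t\le T$.
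\begin{enumerate}[label=\alph*)]
\item Under Assumption~\ref{as:attain},
\[
\EE\|\rr_t\|^2\le e^{2D}\big(R^2+D+2D(R+\|\pp\|\tau_t)^2\big),
\]
and $\EE\|\xx_t\|^2\le\Gamma_1(1+\|\pp\|^2\tau_t^2)$ with $\Gamma_1$ depending only on $R$ and $D$.
\item In every co-coercive game, $\EE\|\xx_t\|^2\le\Gamma_2(1+\|\vv(0)\|^2\tau_t^2)$ with $\Gamma_2$ depending only on $D$.
\end{enumerate}
\end{lemma}

To reach the last iterate, we average with weights that taper linearly in the remaining time. Put
\[
q_s=S_s^2-S_{s+1}^2=\beta_s(S_s+S_{s+1})\quad(s<T),\qquad q_T=1,
\]
so that $\sum_{s=k}^Tq_s=S_k^2$. For $\cc\in\{0,\pp\}$, define
\[
G_s=\EE\|\vv(\xx_s)-\cc\|^2,\quad H_s=\EE\|\vv(\xx_s)\|^2-\|\cc\|^2,\quad A_k=\frac1{S_k^2}\sum_{s=k}^Tq_sG_s,\quad V_k=\sum_{s=k}^{T-1}\nu_s.
\]

\begin{lemma}\label{lem:taper}
For $k<T$ and $\eta\in(0,1]$,
\[
A_k\le\Big(1+\frac\eta{S_k}\Big)H_k+\frac{16V_k}{\eta S_k}.
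\]
\end{lemma}

This is the step that saves a logarithm. Comparing $\xx_s$ with $\yy_s$ produces the cross term $\langle\vv(\yy_s)-\cc,\ww_s\rangle$. We sum it by parts and absorb the resulting increments $\av_s$ into the negative term of Lemma~\ref{lem:basic}b). The taper is what makes the two sets of weights match. We then shorten the average one index at a time until only $G_T$ remains.

\begin{lemma}\label{lem:suffix}
Let $m<T$ and $\eta\in(0,1]$. Suppose that $A_k\le(1+\eta/S_k)^2G_k+\delta_k$ with $\delta_k\ge0$ for $m\le k<T$. Then
\[
G_T\le e^{6\eta}\Big(A_m+3\sum_{k=m}^{T-1}\frac{\beta_k\delta_k}{S_{k+1}}\Big).
\]
Moreover, $\sum_{k<T}\beta_kV_k/(S_kS_{k+1})\le\Sigma_T$ and $V_0/S_0\le\Sigma_T$.
\end{lemma}

The last lemma evaluates the resulting sums.

\begin{lemma}\label{lem:sum}
For polynomial stepsizes with $b\in(0,1)$, any real $\kappa$, and $T\ge2$,
\[
\frac1{S_0}+\sum_{s<T}\frac{(s+1)^\kappa\beta_s}{S_{s+1}}\asymp T^{b-1}+T^\kappa\log T.
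\]
\end{lemma}

Bounded variance corresponds to $\kappa=-b$. Affine variance along an escaping trajectory corresponds to $\kappa=2-3b$, because $\beta_s(1+\tau_s)^2\asymp(s+1)^{2-3b}$.

\section{Conclusion}\label{sec:conc}

Players who run vanilla SGD in a co-coercive game learn its least residual whether or not an equilibrium exists, provided their stepsizes decay fast enough. We found the exact stepsize thresholds, the exact order of the worst-case last-iterate error, and the minimax rate over all learning rules.

We do not know whether the logarithm in Theorem~\ref{thm:sharp}b) is necessary in fixed dimension. It also remains open whether one rule can attain the rate of Theorem~\ref{thm:minimax} at every round, without knowing the horizon.

\begin{thebibliography}{99}\small
\bibitem{CTB} S. Chandak, R. Tamizholi, and N. Bambos, ``Last-iterate guarantees for learning in co-coercive games,'' arXiv:2604.19065, 2026.
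\bibitem{TCS} R. Tamizholi, S. Chandak, and R. Singh, ``Optimal last-iterate bounds for nonexpansive stochastic approximation,'' arXiv:2611.13846, 2026.
\bibitem{Lin} T. Lin, Z. Zhou, P. Mertikopoulos, and M. I. Jordan, ``Finite-time last-iterate convergence for multi-agent learning in games,'' \emph{ICML}, 2020.
\bibitem{BC} M. Bravo and R. Cominetti, ``Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds,'' \emph{SIAM J. Control Optim.}, 2024.
\bibitem{CCP} D. Cortild, C. Cartis, and J. Peypouquet, ``Stochastic Krasnoselskii-Mann iterations: Convergence without uniformly bounded variance,'' arXiv:2604.22581, 2026.
\bibitem{SZ} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' \emph{ICML}, 2013.
\bibitem{Yang} T. Yang, T. Jiang, Y. Chi, A. Cutkosky, and L. Xiao, ``Stochastic inertial Krasnosel'skii-Mann iteration achieves near-optimal sample complexity,'' arXiv:2609.28543, 2026.
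\bibitem{Lee} J. Lee, ``Dual-anchoring accelerates stochastic fixed-point iteration,'' arXiv:2611.41468, 2026.
\bibitem{Pazy} A. Pazy, ``Asymptotic behavior of contractions in Hilbert space,'' \emph{Israel J. Math.}, 1971.
\bibitem{BBR} J.-B. Baillon, R. E. Bruck, and S. Reich, ``On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces,'' \emph{Houston J. Math.}, 1978.
\bibitem{BRS} J. Borwein, S. Reich, and I. Shafrir, ``Krasnoselski-Mann iterations in normed spaces,'' \emph{Canad. Math. Bull.}, 1992.
\bibitem{BDM} H. H. Bauschke, M. N. Dao, and W. M. Moursi, ``On Fej\'er monotone sequences and nonexpansive mappings,'' arXiv:1507.05585, 2015.
\bibitem{PR} J. Park and E. K. Ryu, ``Accelerated infeasibility detection of constrained optimization and fixed-point iterations,'' \emph{ICML}, 2023.
\bibitem{PPR} J. Paeng, J. Park, and E. K. Ryu, ``Coordinate-update algorithms can efficiently detect infeasible optimization problems,'' preprint, 2023.
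\bibitem{ZG} M. Zamani and F. Glineur, ``Exact convergence rate of the last iterate in subgradient methods,'' \emph{SIAM J. Optim.}, 2025.
\bibitem{Foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, ``The complexity of making the gradient small in stochastic convex optimization,'' \emph{COLT}, 2019.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Proofs for Theorems \ref{thm:threshold}--\ref{thm:minimax}}\label{app:theorems}

\subsection{Proof for Theorem \ref{thm:threshold}}
\begin{proof}
The stepsizes are square-summable, so Lemma~\ref{lem:growth}b) gives
\begin{equation}\label{eq:nu}
\nu_s=O\big(\beta_s^2(1+\tau_s)^2\big)=O\big((s+1)^{2-4b}\big).
\end{equation}

\noindent\textbf{(a)} By \eqref{eq:nu} and Lemma~\ref{lem:sum} with $\kappa=2-3b<0$, we have $\Sigma_T\to0$. Take $\cc=0$, so that $G_s=H_s=\EE\|\vv(\xx_s)\|^2$. Lemmas~\ref{lem:taper} and~\ref{lem:suffix}, with $m=0$ and $\delta_k=16V_k/(\eta S_k)$, give
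\[
G_T\le e^{6\eta}\big(A_0+48\Sigma_T/\eta\big).
\]
Let $\yy_s$ be the noiseless trajectory from time $0$. By Minkowski's inequality and \eqref{eq:w} below,
\[
\sqrt{A_0}\le\Big(\sum_{s=0}^T\frac{q_s}{S_0^2}\|\vv(\yy_s)\|^2\Big)^{1/2}+\Big(\frac{3V_0}{S_0}\Big)^{1/2}.
\]
The weights $q_s/S_0^2$ sum to one, and each is at most $2/S_0\to0$. So the first term tends to $\|\pp\|$ by Lemma~\ref{lem:basic}c). The second is at most $\sqrt{3\Sigma_T}\to0$. Hence $\limsup_TG_T\le e^{6\eta}\|\pp\|^2$. Let $\eta\downarrow0$ and apply \eqref{eq:proj}.

\medskip\noindent\textbf{(b)} Now \eqref{eq:nu} gives $\sum_s\nu_s<\infty$. Take the noiseless trajectory from time $k$. By Lemma~\ref{lem:basic}a),
\[
\|\dd_s\|^2+\EE\Big[\sum_{i\ge s}\beta_i^2\|\MM_{i+1}\|^2\,\Big|\,\FF_s\Big],\qquad s\ge k,
\]
is a nonnegative supermartingale with initial mean $\sum_{i\ge k}\nu_i$. Lemma~\ref{lem:basic}c) and the Lipschitz property give $\limsup_s\|\vv(\xx_s)-\pp\|\le\sup_{s\ge k}\|\dd_s\|$. By the maximal inequality, for every $\varepsilon>0$,
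\[
\Pr\Big(\limsup_s\|\vv(\xx_s)-\pp\|>\varepsilon\Big)\le\varepsilon^{-2}\sum_{i\ge k}\nu_i.
\]
Letting $k\to\infty$ proves the claim.

\medskip\noindent\textbf{(c)} In \eqref{eq:agg}, take $N=2$, $d=1$, $\gamma=1/2$ and $\phi_1=-\phi_2=1$. Then $\vv(\xx)=\pp-\langle\xx,\ee\rangle\ee$, where $\pp=(1,-1)$ and $\ee=(1,1)/\sqrt2$. Let
\[
\MM_{t+1}=\tfrac\sigma2(x_{1,t}-x_{2,t})\,\xi_{t+1}\,\ee,
\]
where the $\xi_t$ are independent, centered, and of variance one. Assumption~\ref{as:noise} holds. By induction, $\xx_t=\tau_t\pp+\rho_t\ee$ and $\vv(\xx_t)-\pp=-\rho_t\ee$, where $\rho_0=0$ and
\begin{equation}\label{eq:rho}
\rho_{t+1}=(1-\beta_t)\rho_t+\sigma\beta_t\tau_t\xi_{t+1}.
\end{equation}
Take the $\xi_t$ Gaussian. Then
\[
\EE\rho_T^2=\sigma^2\sum_{s<T}\beta_s^2\tau_s^2\prod_{s<j<T}(1-\beta_j)^2.
\]
Over the last $\lfloor T^b\rfloor$ indices, the stepsizes tend to zero uniformly and have a bounded sum. For large $T$, the corresponding products are therefore bounded below by a positive constant. On these indices $\beta_s^2\tau_s^2\asymp T^{2-4b}$. Hence $\EE\rho_T^2=\Omega(T^{2-3b})$.

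\medskip\noindent\textbf{(d)} Use the same construction. For $t\ge1$, let $\pi_t=\min\{1,\sigma^2\beta_t^2\tau_t^2/\log(t+2)\}$. Let $\xi_{t+1}$ equal $\pm\pi_t^{-1/2}$ with probability $\pi_t/2$ each, and $0$ otherwise. Since $b\le3/4$, we have $\sum_t\pi_t=\infty$. By the second Borel--Cantelli lemma, almost surely $\xi_{t+1}\ne0$ infinitely often. At each such time, \eqref{eq:rho} gives $|\rho_{t+1}|+|\rho_t|\ge\sqrt{\log(t+2)}$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:general}}
\begin{proof}
Take $\cc=\pp$ and let $B=R^2+V_0$. By Lemma~\ref{lem:ray},
\begin{equation}\label{eq:B}
G_t\le\EE\|\rr_t\|^2\le B\quad(t\le T),\qquad\sum_{s<T}\beta_sG_s\le B.
\end{equation}
Also, $B/S_0\le R^2/S_0+\Sigma_T$. If $\tau_T\le2$, then $G_T\le B\le3B/S_0$, which suffices.

Suppose $\tau_T>2$, and let $m$ be the first index with $\tau_m\ge\tau_T/2$. Then $\tau_m<\tau_T/2+1$. Hence $m<T$, and both $\tau_m$ and $S_m$ are at least $\tau_T/2\ge S_0/3$. For $m\le k<T$, \eqref{eq:cone} and Cauchy--Schwarz give
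\[
H_k\le G_k+\frac{2\sqrt{G_kB}}{\tau_k}\le\Big(1+\frac1{S_k}\Big)G_k+\frac{9S_kB}{S_0^2}.
\]
Together with Lemma~\ref{lem:taper}, this verifies the hypothesis of Lemma~\ref{lem:suffix} with
\[
\eta=1,\qquad\delta_k=\frac{18S_kB}{S_0^2}+\frac{16V_k}{S_k}.
\]
By \eqref{eq:B}, $A_m\le(2S_m+1)B/S_m^2\le9B/S_0$. Using $S_k\le2S_{k+1}$ and $\tau_T\le S_0$, we obtain
\[
G_T\le e^6\Big(\frac{9B}{S_0}+\frac{108B}{S_0}+48\Sigma_T\Big)\le165e^6\Big(\frac{R^2}{S_0}+\Sigma_T\Big).
\]
Thus $C_1=165e^6$ works. The last assertion follows from Lemma~\ref{lem:sum} with $\kappa=-b$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:sharp}}
\begin{proof}
\textbf{(a)} Lemma~\ref{lem:growth}a) gives $\nu_s\le(1+\Gamma_1)\sigma^2\beta_s^2(1+P^2\tau_s^2)$, so the upper bound follows from Theorem~\ref{thm:general}.

For the lower bound, we add a drifting coordinate to a dyadic version of \cite[Example~2]{TCS}. Let $J=\lfloor\log_2S_0\rfloor$. Write a profile as $(\zeta_*,\zeta_0,\dots,\zeta_J)\in\mathbb C^{J+2}$, where player 1 controls the real parts and player 2 the imaginary parts. Put $\mu_j=2^{-j-2}$, $\omega_j=(\mu_j-\mu_j^2)^{1/2}$ and $\alpha_j=\mu_j+\mathrm i\omega_j$. Define
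\[
\vv(\zeta)=\big(P,\,-\alpha_0(\zeta_0-z_0),\dots,-\alpha_J(\zeta_J-z_J)\big),
\]
where $z_J=R$ and the other $z_j$ vanish. With $\zeta_j-z_j=X_j+\mathrm iY_j$, this is the game gradient of
\[
u_1=P\operatorname{Re}\zeta_*+\sum_j\big(\omega_jX_jY_j-\tfrac12\mu_jX_j^2\big),\qquad u_2=-\sum_j\big(\omega_jX_jY_j+\tfrac12\mu_jY_j^2\big).
\]
The game is $1$-co-coercive because $\operatorname{Re}\alpha_j=|\alpha_j|^2=\mu_j$. Its least residual $(P,0,\dots,0)$ is attained at a profile of norm $R$.

Let $j(k)=\lfloor\log_2S_k\rfloor$. In round $s<T$, put noise $\pm\sigma(1+|\zeta_*|^2)^{1/2}$, with an independent fair sign, in coordinate $j(s+1)$ only. Assumption~\ref{as:noise} holds, and $\zeta_*=P\tau_s$ in round $s$. Since $2\beta_s\mu_j\le1/2$,
\[
|1-\beta_s\alpha_j|^2\ge1-2\beta_s\mu_j\ge e^{-4\beta_s\mu_j}.
\]
Moreover, $1/(4S_k)\le\mu_{j(k)}\le1/(2S_k)$. So for $0\le k\le T$,
\begin{equation}\label{eq:survive}
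|\alpha_{j(k)}|^2\prod_{s=k}^{T-1}|1-\beta_s\alpha_{j(k)}|^2\ge\frac1{4e^2S_k}.
\end{equation}
The dynamics are linear and the signs are independent. Hence the initial offset and the individual noise terms contribute additively to $\EE\|\vv(\xx_T)-\pp\|^2$. Apply \eqref{eq:survive} with $k=0$ to the initial offset and with $k=s+1$ to the noise of round $s$. The total is at least $\Psi_T/(4e^2)$.

\medskip\noindent\textbf{(b)} Combine (a) with Lemma~\ref{lem:sum} for $\kappa=2-3b$.

\medskip\noindent\textbf{(c)} We have $\beta_s(1+\tau_s)\ge(\tau_{s+1}^2-\tau_s^2)/2$, so Cauchy--Schwarz gives $\sum_{s<T}\beta_s^2(1+\tau_s)^2\ge\tau_T^4/(4T)$. Since $S_{s+1}\le S_0$, there is $c=c(R,P,\sigma)>0$ such that
\[
\Psi_T\ge c\,\frac{1+\tau_T^4/T}{1+\tau_T}\ge\frac c2\,T^{-1/4}.
\]
The second inequality follows by treating $\tau_T\le T^{1/4}$ and $\tau_T>T^{1/4}$ separately.

For the stated schedule, $T^{1/4}/2\le\tau_T\le T^{1/4}$ and $\sum_{s<T}\beta_s^2\le1$. Also $S_{s+1}\ge\tau_T-\tau_s\ge T^{-7/4}(T-s)^2/2$, so $\beta_s^2/S_{s+1}\le2T^{-7/4}$. Thus
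\[
\Psi_T\le2R^2T^{-1/4}+2\sigma^2T^{-3/4}(1+P^2T^{1/2}),
\]
and (a) applies with $D=\sigma^2$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:minimax}}
\begin{proof}
All asymptotic estimates below are uniform over $\mathcal C(R,P,\sigma)$ as $T\to\infty$.

\medskip\noindent\textbf{Upper bound, first phase.} Let $K=\lfloor T/2\rfloor$, and define $\mu>0$ by $\mu^2=\sigma P/(R\sqrt K)$. Run \eqref{eq:sgd} for $K$ rounds with constant stepsize $1/(\mu K)$, so that $\tau_K=1/\mu$. Set $\hat\pp=\mu\xx_K$. Lemma~\ref{lem:growth}a) applies with $D=\sigma^2/(\mu^2K)\to0$, and $DP^2\tau_K^2=R^2$. Hence $\EE\|\rr_K\|^2\le3R^2+o(1)\le4R^2$ for large $T$. Since $\hat\pp-\pp=\mu(\rr_K+\zz)$,
\begin{equation}\label{eq:phat}
\EE\|\hat\pp-\pp\|^2\le9R^2\mu^2.
\end{equation}

\noindent\textbf{Upper bound, second phase.} We regularize, as is standard when the goal is a small gradient (see \cite{Foster}). Reset $\xx_K=0$. For $K\le t<T$, use
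\[
\xx_{t+1}=\xx_t+\alpha(\hat\vv_t-\hat\pp-\mu\xx_t),\qquad\alpha=T^{-2/3}.
\]
In both phases, player $n$ uses only the $n$-th block of each vector.

Condition on the first phase and let $F(\xx)=\vv(\xx)-\hat\pp-\mu\xx$. For $\mu\le1$, the increments between any two points satisfy
\begin{equation}\label{eq:F}
-\langle\Delta\xx,\Delta F\rangle\ge\|\Delta\vv\|^2+\mu\|\Delta\xx\|^2\ge\max\big\{\mu\|\Delta\xx\|^2,\tfrac12\|\Delta F\|^2\big\}.
\end{equation}
So $-F$ is strongly monotone and Lipschitz, and it has a unique zero $\zz'$. Moreover,
\[
\mu\|\zz'-\zz\|\le\|F(\zz)\|\le\|\hat\pp-\pp\|+\mu R.
\]
By \eqref{eq:phat}, $\EE\|\zz'\|^2\le25R^2$.

Put $L_t=\EE\|\xx_t-\zz'\|^2$. For $\alpha\le1/2$, using each of the two bounds in \eqref{eq:F} once gives
\[
L_{t+1}\le(1-\alpha\mu+2\alpha^2\sigma^2)L_t+\alpha^2\sigma^2(1+50R^2).
\]
Since $\alpha=o(\mu)$, it follows that
\[
L_t\le25R^2e^{-\alpha\mu(t-K)/2}+O(\alpha/\mu).
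\]
In particular, $\EE\|\MM_{t+1}\|^2=O(1)$ throughout the second phase. We have $\alpha\mu T\asymp T^{1/12}$, so $L_t=O(T^{-5/12})$ for $t\ge K'=\lceil3T/4\rceil$.

By \eqref{eq:F}, the operator $F/2$ satisfies \eqref{eq:coco} with $\lambda=1$, and its least residual $0$ is attained at $\zz'$. Apply Theorem~\ref{thm:general} conditionally on $\FF_{K'}$, with operator $F/2$, stepsize $2\alpha$, noise $\MM/2$ and initial point $\xx_{K'}$. Taking expectations,
\[
\EE\|F(\xx_T)\|^2=O\Big(\frac{L_{K'}}{\alpha T}+\alpha\log T\Big)=O(T^{-2/3}\log T)=o(\mu^2).
\]
Finally, $\vv(\xx_T)-\pp=F(\xx_T)+(\hat\pp-\pp)+\mu\xx_T$. Minkowski's inequality gives
\[
\EE\|\vv(\xx_T)-\pp\|^2\le\big(3R+5R+o(1)\big)^2\mu^2=\big(64\sqrt2+o(1)\big)\frac{\sigma RP}{\sqrt T},
\]
and $64\sqrt2<100$.

\medskip\noindent\textbf{Lower bound.} We use Le Cam's two-point method \cite{Tsy}. Let $\ee_1,\ee_2,\ee_3$ be the standard basis of $\RR^3$, and set
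\[
\theta=\Big(\frac{\sigma R}{16P\sqrt T}\Big)^{1/2},\qquad h=\frac{2P\theta}R,\qquad P'=\frac P{1+2\theta^2}.
\]
Consider the two quadratic potential games
\[
\vv^\pm(\xx)=P\ee_3-Q_\pm\xx,\qquad Q_\pm=\sum_{j=1}^2jh\,(\ee_j\pm\theta\ee_3)(\ee_j\pm\theta\ee_3)^\top.
\]
For large $T$, the eigenvalues of $Q_\pm$ lie in $[0,1]$. The kernel of $Q_\pm$ is spanned by $\ee_3\mp\theta(\ee_1+\ee_2)$. Hence $\pp^\pm=P'(\ee_3\mp\theta(\ee_1+\ee_2))$ and $\|\pp^\pm\|\le P$. The errors are
\[
\gv^\pm(\xx):=\vv^\pm(\xx)-\pp^\pm=\sum_{j=1}^2\big(\pm P'\theta-jh(x_j\pm\theta x_3)\big)(\ee_j\pm\theta\ee_3).
\]
They vanish at $\pm(P'\theta/h)(1,\tfrac12,0)$, respectively, and these points have norm at most $R$.

No profile is good for both games. For $j=1,2$, the $j$-th coordinate of $\gv^+(\xx)-\gv^-(\xx)$ is $2\theta(P'-jhx_3)$. Also $(P'-a)^2+(P'-2a)^2\ge P'^2/5$ for all real $a$. Therefore every $\xx$ satisfies
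\begin{equation}\label{eq:sep}
\|\gv^+(\xx)\|^2+\|\gv^-(\xx)\|^2\ge\tfrac12\|\gv^+(\xx)-\gv^-(\xx)\|^2\ge\tfrac25\theta^2P'^2.
\end{equation}

In both games, let $\MM_{t+1}$ be conditionally centered Gaussian with covariance $\frac13\sigma^2(1+\|\xx_t\|^2)I$. This satisfies Assumption~\ref{as:noise}. It is the noise produced by i.i.d.\ Gaussian perturbations of the coefficients of $\vv^\pm$. The operator norm of $Q_+-Q_-$ is $2\sqrt5\,\theta h$. So, whatever profile is played, the Kullback--Leibler divergence between the two laws of the feedback in one round is at most $30\theta^2h^2/\sigma^2$. By the chain rule, for any learning rule the divergence between the two laws of the whole history is at most
\[
\frac{120\,TP^2\theta^4}{\sigma^2R^2}=\frac{120}{256}<\frac12.
\]
By Pinsker's inequality, these laws are within $1/2$ in total variation. Integrating \eqref{eq:sep} against the minimum of their densities gives
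\[
\EE^+\|\gv^+(\xx_T)\|^2+\EE^-\|\gv^-(\xx_T)\|^2\ge\tfrac15\theta^2P'^2.
\]
One of the two terms is at least $\theta^2P'^2/10=(1+o(1))\sigma RP/(160\sqrt T)$, which proves the theorem.

The same argument, applied to $\|\gv^+\|+\|\gv^-\|\ge2\theta P'/\sqrt5$, gives the lower bound $\Omega(T^{-1/4})$ for the expected unsquared error. This is the bound compared with \cite{Lee} in the introduction.
\end{proof}

\section{Proofs from Section \ref{sec:outline}}\label{app:lemmas}

\subsection{Proof for Lemma \ref{lem:basic}}
\begin{proof}
\textbf{(a)} We have $\dd_{s+1}=\dd_s+\beta_s(\ww_s+\MM_{s+1})$ and $\langle\dd_s,\ww_s\rangle\le-\|\ww_s\|^2$. Expand the square, condition on $\FF_s$, and use $2\beta_s-\beta_s^2\ge\beta_s$.

\noindent\textbf{(b)} By \eqref{eq:coco}, $\beta_s\langle\vv(\yy_s),\av_s\rangle\le-\|\av_s\|^2$. Hence
\[
\|\vv(\yy_s)+\av_s\|^2\le\|\vv(\yy_s)\|^2-(2/\beta_s-1)\|\av_s\|^2,
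\]
and $2/\beta_s-1\ge1/\beta_s$.

\noindent\textbf{(c)} Let $\yy'_s$ follow the same noiseless recursion from an arbitrary point $\yy'_k$. The computation in (a), without noise, gives $\sum_s\beta_s\|\vv(\yy_s)-\vv(\yy_s')\|^2<\infty$. So $\liminf_s\|\vv(\yy_s)-\vv(\yy'_s)\|=0$. By (b), the sequences $\|\vv(\yy_s)\|$ and $\|\vv(\yy_s')\|$ are non-increasing. They therefore have a common limit, which is at most $\|\vv(\yy'_k)\|$. Taking the infimum over $\yy'_k$ shows that $\|\vv(\yy_s)\|\to\|\pp\|$. Now apply \eqref{eq:proj}.
\end{proof}

\subsection{Proof for Lemma \ref{lem:ray}}
\begin{proof}
Apply \eqref{eq:coco} to $\xx_t$ and $\zz$. Since $\xx_t-\zz=\rr_t+\tau_t\pp$,
\[
\|\gv_t\|^2+\tau_t\langle\gv_t,\pp\rangle\le-\langle\gv_t,\rr_t\rangle\le\|\gv_t\|\|\rr_t\|.
\]
Both terms on the left are nonnegative by \eqref{eq:proj}. This gives $\|\gv_t\|\le\|\rr_t\|$. It also gives \eqref{eq:cone}, because $\|\vv(\xx_t)\|^2-\|\pp\|^2=\|\gv_t\|^2+2\langle\gv_t,\pp\rangle$. Finally, it gives $\langle\gv_t,\rr_t\rangle\le-\|\gv_t\|^2$. Since $\rr_{t+1}=\rr_t+\beta_t(\gv_t+\MM_{t+1})$, inequality \eqref{eq:fejer} follows as in Lemma~\ref{lem:basic}a).
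\end{proof}

\subsection{Proof for Lemma \ref{lem:growth}}
\begin{proof}
\textbf{(a)} For $s\le t$, we have $\|\xx_s\|^2\le2\|\rr_s\|^2+2(R+\|\pp\|\tau_t)^2$. So for $s<t$, Assumption~\ref{as:noise} and \eqref{eq:fejer} give
\[
\EE\|\rr_{s+1}\|^2\le(1+2\sigma^2\beta_s^2)\,\EE\|\rr_s\|^2+\sigma^2\beta_s^2\big(1+2(R+\|\pp\|\tau_t)^2\big).
\]
Iterating from $\|\rr_0\|\le R$ proves the bound on $\EE\|\rr_t\|^2$. Substituting it into the first inequality bounds $\EE\|\xx_t\|^2$.

\noindent\textbf{(b)} The noiseless trajectory from time $0$ satisfies $\|\yy_s\|\le\|\vv(0)\|\tau_s$ by Lemma~\ref{lem:basic}b). Repeat the argument of (a), with $\dd_s$, $0$ and $\|\vv(0)\|$ in place of $\rr_s$, $R$ and $\|\pp\|$, and with Lemma~\ref{lem:basic}a) in place of \eqref{eq:fejer}.
\end{proof}

\subsection{Proof for Lemma \ref{lem:taper}}
\begin{proof}
Take the noiseless trajectory from time $k$, and put $\hh_s=\vv(\yy_s)-\cc$. Then
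\[
S_k^2A_k=\sum_{s=k}^Tq_s\,\EE\big[\|\hh_s\|^2+\|\ww_s\|^2+2\langle\hh_s,\ww_s\rangle\big].
\]
We bound the three terms separately.

\medskip\noindent\textbf{First term.} For both choices of $\cc$, we have $\|\hh_s\|^2\le\|\vv(\yy_s)\|^2-\|\cc\|^2$; for $\cc=\pp$ this is \eqref{eq:proj}. By Lemma~\ref{lem:basic}b),
\[
\EE\|\hh_s\|^2\le H_k-\sum_{i=k}^{s-1}\frac{\EE\|\av_i\|^2}{\beta_i}\le H_k.
\]
Multiply the first inequality by $q_s$ and sum, using $\sum_{s>i}q_s=S_{i+1}^2$. This gives
\begin{equation}\label{eq:h}
\sum_{s=k}^Tq_s\EE\|\hh_s\|^2\le S_k^2H_k-\Lambda,\qquad\Lambda:=\sum_{i=k}^{T-1}\frac{S_{i+1}^2}{\beta_i}\EE\|\av_i\|^2.
\end{equation}

\noindent\textbf{Second term.} Since $\dd_k=0$, Lemma~\ref{lem:basic}a) gives $\EE\|\dd_s\|^2\le V_k$ for $k\le s\le T$, and $\sum_{s=k}^{T-1}\beta_s\EE\|\ww_s\|^2\le V_k$. Also $\|\ww_T\|\le\|\dd_T\|$. Therefore
\begin{equation}\label{eq:w}
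\sum_{s=k}^Tq_s\EE\|\ww_s\|^2\le(2S_k+1)V_k\le3S_kV_k.
\end{equation}

\noindent\textbf{Cross term.} Put $\ell_s=S_s+S_{s+1}$ for $s<T$, and $\ell_T=0$. This sequence is non-increasing, and $\ell_s\le2S_s$. Since $\hh_s$ is $\FF_k$-measurable, it is uncorrelated with $\MM_{s+1}$. Thus
\[
\beta_s\EE\langle\hh_s,\ww_s\rangle=\EE\langle\hh_s,\dd_{s+1}-\dd_s\rangle.
\]
Summing by parts, with $\dd_k=0$, $\ell_T=0$ and $\hh_{s+1}-\hh_s=\av_s$, we get
\[
\sum_{s=k}^{T-1}q_s\EE\langle\hh_s,\ww_s\rangle=\sum_{s=k}^{T-1}\Big((\ell_s-\ell_{s+1})\,\EE\langle\hh_s,\dd_{s+1}\rangle-\ell_{s+1}\,\EE\langle\av_s,\dd_{s+1}\rangle\Big).
\]
Each $\EE\langle\hh_s,\dd_{s+1}\rangle$ is at most $\sqrt{H_kV_k}$, and so is $\EE\langle\hh_T,\ww_T\rangle$. By Young's inequality,
\[
2\ell_{s+1}|\langle\av_s,\dd_{s+1}\rangle|\le\frac{S_{s+1}^2}{\beta_s}\|\av_s\|^2+4\beta_s\|\dd_{s+1}\|^2.
\]
Consequently,
\begin{equation}\label{eq:cross}
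2\sum_{s=k}^Tq_s\EE\langle\hh_s,\ww_s\rangle\le(4S_k+2)\sqrt{H_kV_k}+\Lambda+4S_kV_k.
\end{equation}

When we add \eqref{eq:h}, \eqref{eq:w} and \eqref{eq:cross}, the term $\Lambda$ cancels. This leaves
\[
A_k\le H_k+\frac{7V_k+6\sqrt{H_kV_k}}{S_k}.
\]
The lemma follows from $6\sqrt{H_kV_k}\le\eta H_k+9V_k/\eta$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:suffix}}
\begin{proof}
The identity $S_k^2A_k=q_kG_k+S_{k+1}^2A_{k+1}$ can be rewritten as
\[
A_{k+1}=A_k+\frac{q_k}{S_{k+1}^2}(A_k-G_k).
\]
Since $1-2a\le(1+a)^{-2}\le1$ for $a\ge0$, the hypothesis gives $A_k-G_k\le2\eta A_k/S_k+\delta_k$. Using $q_k\le3\beta_kS_{k+1}$, we get
\[
A_{k+1}\le\Big(1+\frac{6\eta\beta_k}{S_kS_{k+1}}\Big)A_k+\frac{3\beta_k\delta_k}{S_{k+1}}.
\]
The numbers $\beta_k/(S_kS_{k+1})=1/S_{k+1}-1/S_k$ sum to at most one. Iterating and using $A_T=G_T$ proves the first claim. The same telescoping gives
\[
\sum_{k<T}\frac{\beta_kV_k}{S_kS_{k+1}}=\sum_{s<T}\nu_s\Big(\frac1{S_{s+1}}-\frac1{S_0}\Big)=\Sigma_T-\frac{V_0}{S_0},
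\]
which proves the other two.
\end{proof}

\subsection{Proof for Lemma \ref{lem:sum}}
\begin{proof}
Let $m=\lceil T/2\rceil$, so that $S_0\asymp S_m\asymp T^{1-b}$. For $s\ge m$, we have $(s+1)^\kappa\asymp T^\kappa$. Since $\beta_s/S_{s+1}\le1$, we also have $\beta_s/S_{s+1}\asymp\log(S_s/S_{s+1})$. These indices therefore contribute an amount of order $T^\kappa\log S_m\asymp T^\kappa\log T$.

The indices $s<m$ contribute $O\big(T^{b-1}\sum_{s<m}(s+1)^{\kappa-b}\big)$. This is $O(T^{b-1})$ if $\kappa<b-1$, and $O(T^\kappa\log T)$ otherwise.
\end{proof}

\end{document}
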